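\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\Rfam}{\mathfrak R}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\proofidea}{\par\medskip\noindent\textit{Proof idea.}\ }
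\title{Benjamini--Hochberg for running maxima of monotone $e$-processes: positive association and safe stopping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The reciprocal of the running maximum of an $e$-process is a $p$-value that may be monitored continuously. With dependent data, the Benjamini--Hochberg (BH) procedure applied to such $p$-values can exceed its level. We give a condition on the design under which it needs no correction. The data consist of independent, positively associated blocks, and each $e$-process is a nondecreasing function of a prespecified sequence of blocks and is valid in the filtration of that sequence. This covers one-sided mixture tests with shared or reused controls and requires no common filtration. For any number of hypotheses, BH then controls the FDR at every fixed time, provided that more favourable data never reduce sampling. Closed testing with Simes tests is valid at all times simultaneously, without this proviso. The main tool is a version of Ville's inequality whose threshold may be any nonincreasing function of all the data, future observations included. For identically distributed blocks, association is also necessary, already for two hypotheses. We then determine the effect of stopping. Among rules that have a deadline and consult only the time and the current number of discoveries, exactly the futility rules preserve the bound $\pi_0\alpha$ of unweighted BH. Over all stopping rules the worst-case FDR is $\alpha(1+\log(1/\alpha))$, and stopping at the first discovery approaches it. Under the same condition on the design we obtain a persistent dynamic $e$-closure with SupFDR control whose correction factor does not depend on the number of hypotheses.
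\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A sequential experiment with many hypotheses is often summarized by one always-valid $p$-value per hypothesis, the reciprocal of the largest value that its $e$-process has reached \citep{JPW2015}. It is natural to pass these $p$-values to the procedure of \citet{BH1995}. The resulting discoveries are never withdrawn, and collecting more data cannot cost a discovery. With independent streams and a fixed analysis time, the classical FDR guarantee applies. Streams in one experiment, however, tend to share patients, users or controls. For fixed sample sizes, \citet{BY2001} justify BH under positive regression dependence (PRDS). This paper proves a sequential counterpart of their theorem.

Recent results make such a counterpart look unlikely. BH on running maxima can fail for two dependent test martingales \citep{TGH2026a}. In a common filtration, the correction needed by Simes' test for $m$ hypotheses grows like $\log\log m$, and the uncorrected test can fail for three martingales whose moves are comonotone given the past \citep{TGH2026b}. In her work on dynamic $e$-closure, \citet[Sections~6.4 and~8.2]{deHeide2026} shows that even independence at every fixed time does not protect BH against stopping. She asks for joint sequential conditions under which stopped BH is valid, and whether any such condition can be weak enough to be useful.

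We give such a condition. It has three parts: the observations are positively associated, the evidence is increasing in all observations that it has used, and the number of discoveries at the time of reporting is increasing in the data. The first two hold for standard one-sided tests in a shared-control trial with a prespecified assignment of controls. The third is a restriction on the sampling and stopping rules. We prove converses for the first and the third part.

\subsection{Motivating example: a platform trial with a shared control}

Consider treatment arms that open at different times and are compared with one control group. Each comparison is monitored by a one-sided mixture likelihood ratio. A run of poor control outcomes raises the evidence for all open arms, so the running maxima are dependent, although they may be attained at quite different times. A later arm may also reuse control outcomes that have already been seen. Its $e$-process is then generally not valid in the filtration of the whole trial \citep{WDR2025}.

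The available general remedies are to apply an adjuster to each running maximum \citep{Dawid2011,ChoeRamdas2026,TGH2026a} or to divide the level by $\sum_{k\le m}1/k$. For $200$ arms the latter factor is $5.88$. For Simes' test in a common filtration, \citet{TGH2026b} reduce it to $4.14$. Section~\ref{sec:shared} shows that in this trial the factor is one, both for Simes' test under continuous monitoring and for BH at a planned analysis.

\subsection{Terminology: monotone evidence and hindsight}

The words \emph{increasing} and \emph{decreasing} are meant in the weak, coordinatewise sense. A \emph{monotone} $e$-process is increasing in the \emph{data}. It may go up and down over time, so the notion differs from the time monotonicity of \citet{deHeide2026}. We speak of \emph{hindsight} when an early value of an $e$-process is compared with a threshold that is determined later. BH on running maxima does this whenever new discoveries lower the threshold to a level that some other process visited in the past.

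\subsection{Main contributions}

Throughout, the data form independent associated blocks and the evidence consists of monotone $e$-processes, as defined in Section~\ref{sec:setup}.
\begin{enumerate}
\item \textbf{BH and Simes without correction.} Ville's inequality extends to every threshold that is a decreasing function of the data (Theorem~\ref{thm:ville}). Weighted BH therefore keeps its usual FDR bound whenever the number of discoveries is increasing in the data (Theorem~\ref{thm:bh}). This includes fixed analysis times under a monotone sampling schedule, and arbitrary allocation among finitely many hypotheses when the experiment is run to completion. Simes-based closed testing is valid at all times under every schedule (Corollary~\ref{cor:simes}).
\item \textbf{Necessity of association.} For i.i.d.\ blocks, these guarantees hold for all monotone $e$-processes if and only if the law of a block is associated (Theorem~\ref{thm:necessity}).
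\item \textbf{Safe and unsafe stopping rules.} For a finite family, equal weights and monotone schedules, a rule with a deadline that uses only the time and the current number of discoveries preserves the BH bound if and only if it is a futility rule (Theorem~\ref{thm:futility}). Early stopping for success is possible with a fixed quota. Stopping at the first discovery is, in the worst case, as harmful as any rule can be (Theorem~\ref{thm:price}).
\item \textbf{A persistent closure.} Weighted Simes statistics give a dynamic $e$-closure with simultaneous SupFDR control under every schedule, for an open-ended family with summable weights. Its correction factor depends only on $\alpha$ (Corollary~\ref{cor:closure}).
\end{enumerate}

\subsection{Related work}\label{sec:related}

The closest work is \citet{TGH2026b}. They show that Simes' test needs no correction for test supermartingales that move one at a time or conditionally independently (their Proposition~2.5), extending observations of \citet{JamiesonJain2018} and \citet{XWR2021}. For positively dependent moves they prove validity for two processes (Proposition~2.6) and give the three-process counterexample mentioned above. Those results allow bets to depend on the past in any way. We require the dependence on the past to be increasing. In return we obtain any number of hypotheses, FDR control in the presence of false hypotheses, and validity without a common filtration. The $e$-BH procedure of \citet{WangRamdas2022} allows arbitrary dependence, but it applies to stopped values and not to running maxima.

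\citet{JPW2015} show that stopping can invalidate BH for independent always-valid $p$-values, and give a sufficient condition on the stopping time in the independent case. They mention stopping at a fixed number of rejections as an example. Theorem~\ref{thm:price} shows that it matters whether the count may jump past that number. The function $\alpha(1+\log(1/\alpha))$ comes from the FDR-linking theorem of \citet{Su2018}. \citet{FXR2024} extend it to the SupFDR of online BH for positively regression dependent nulls and prove sharpness as $\alpha\to0$. Our upper bound is their argument combined with Corollary~\ref{cor:simes}. What is new in the lower bound is that it holds at every level and for the first-discovery rule.

Several tools are borrowed. Reducing FDR control to an inequality for one $p$-value at a random level is due to \citet{BlanchardRoquain2008}. Association was introduced by \citet{EPW1967}, and martingale inequalities with monotone test functions go back to \citet{NewmanWright1982}. Conditioning on all other observations and applying a covariance inequality is the device that \citet{SRR2019} use to find the sign of the bias of bandit sample means. Domination of $e$-processes through the Snell envelope appears in \citet{RRLK2020}.

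\section{Setup and preliminaries}\label{sec:setup}

\subsection{Blocks and association}

The data are a countable collection $\xi=(\xi_u)_{u\in\mathcal U}$ of \emph{blocks}. Each block takes values in a Borel subset of a Euclidean space, ordered coordinatewise. A block may be a single outcome, the negative of a control outcome, or the vector of endpoints of one patient. External randomization is represented by further blocks. Let $\M$ be a set of distributions of $\xi$. All functions are assumed measurable.

\begin{definition}[Association]
A random vector $Z$ is \emph{associated} if $\operatorname{Cov}(f(Z),g(Z))\ge0$ for all bounded increasing $f$ and $g$. A distribution $P\in\M$ is \emph{blockwise associated} if, under $P$, the blocks are independent and each block is associated.
\end{definition}

\begin{fact}[\citealp{EPW1967,Pitt1982}]\label{fact:assoc}
Every real random variable is associated. Finitely many independent associated vectors together form an associated vector. To verify association it suffices to consider indicators of increasing sets. A Gaussian vector is associated if and only if all its covariances are nonnegative.
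\end{fact}

In particular, any collection of independent real observations is blockwise associated. Dependence between the hypotheses then arises from the sharing of observations.

\subsection{Monotone evidence and sampling schedules}

Let $H_i\subseteq\M$ be countably many null hypotheses, and write $\calN=\calN(P)=\{i:P\in H_i\}$. Hypothesis $i$ reads the data in steps, along deterministic finite sets
\[
\varnothing=D_{i,0}\subseteq D_{i,1}\subseteq\cdots\subseteq\mathcal U,
\qquad \G^i_n:=\sigma(\xi_u:u\in D_{i,n}).
\]
Different hypotheses may read the same blocks, and may do so in different orders.

\begin{definition}[Monotone $e$-process]\label{def:monotone}
A process $M_i=(M_{i,n})_{n\ge0}$ is a \emph{monotone $e$-process} for $H_i$ if
\begin{enumerate}
\item[(i)] $M_{i,0}=1$, and $M_{i,n}$ is a finite, nonnegative, increasing function of $(\xi_u)_{u\in D_{i,n}}$;
\item[(ii)] $\E_P[M_{i,\sigma}]\le1$ for every $P\in H_i$ and every bounded $(\G^i_n)$-stopping time $\sigma$.
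\end{enumerate}
\end{definition}

From now on every hypothesis, true or false, has a monotone $e$-process. A \emph{schedule} specifies the number $n_i(t)\in\Nzero$ of steps that hypothesis $i$ has taken by calendar time $t\in\Nzero$. It may depend on the data. We require that $n_i(0)=0$, that $n_i(t)$ is increasing in $t$, and that the active set $I_t:=\{i:n_i(t)\ge1\}$ is finite. The schedule is \emph{monotone} if each $n_i(t)$ is an increasing function of $\xi$. Deterministic schedules are monotone. They remain so if a hypothesis is dropped when its $e$-process first falls below a deterministic futility boundary.

The current and the limiting $p$-values are
\[
p_{i,t}:=\Bigl(\max_{n\le n_i(t)}M_{i,n}\Bigr)^{-1},
\qquad
p_i:=\Bigl(\sup_{n\ge0}M_{i,n}\Bigr)^{-1}.
\]
We always have $p_i\le p_{i,t}\le1$, and $p_i$ is decreasing in $\xi$. Under a monotone schedule $p_{i,t}$ is decreasing in $\xi$ as well.

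\subsection{The BH procedure}

Fix $\alpha\in(0,1)$ and weights $w_i>0$ with $\sum_iw_i\le1$, and put $w(S):=\sum_{i\in S}w_i$. Define
\begin{equation}\label{eq:bh}
\Gamma_t(k):=\{i\in I_t:p_{i,t}\le\alpha w_ik\},\qquad
K_t:=\max\{k\in\Nzero:|\Gamma_t(k)|\ge k\},\qquad
R_t:=\Gamma_t(K_t).
\end{equation}
Then $|R_t|=K_t$, and the sets $R_t$ increase with $t$. With $m$ active hypotheses and $w_i=1/m$ this is ordinary BH, and $w(\calN)$ is the null proportion $\pi_0$. For an infinite family it is the online BH procedure of \citet{FXR2024}, applied to evolving $p$-values.

Let $\FDP_S(R):=|S\cap R|/(|R|\vee1)$. The FDR at a finite random time $\tau$ is $\E_P[\FDP_\calN(R_\tau)]$, and the SupFDR is $\E_P[\sup_t\FDP_\calN(R_t)]$. Stopping rules may use everything observed in the experiment.

\section{Validity under association}\label{sec:validity}

\subsection{Ville's inequality in hindsight}

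For a constant $T$, Ville's inequality says that $T\,P(\sup_nM_{i,n}\ge T)\le1$ \citep{Ville1939}. The next theorem allows $T$ to be random and to depend on observations made after the crossing.

\begin{theorem}[Ville's inequality in hindsight]\label{thm:ville}
Let $P\in H_i$ be blockwise associated, and let $T$ be a decreasing function of $\xi$ with values in $(0,\infty]$. Then
\begin{equation}\label{eq:ville}
\E_P\Bigl[T\,\one\Bigl\{T<\infty,\ \sup_{n\ge0}M_{i,n}\ge T\Bigr\}\Bigr]\le1,
\end{equation}
where $\infty\cdot0=0$. Equivalently, for every increasing function $X$ of $\xi$ with values in $[0,\infty)$,
\begin{equation}\label{eq:ville-p}
\E_P\left[\frac{\one\{X>0,\ p_i\le X\}}{X}\right]\le1,\qquad\text{with }0/0=0.
\end{equation}
\end{theorem}

\proofidea
Suppose first that $M=M_i$ is a supermartingale. Its first passage time $\sigma$ over $T$ is not a stopping time, but we still have
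\[
M_{\sigma\wedge N}=1+\sum_{n=1}^N\one\Bigl\{\max_{l<n}M_l<T\Bigr\}(M_n-M_{n-1}).
\]
Fix all blocks, past and future, except those first read at step $n$. As a function of the remaining blocks, the indicator is decreasing, while the increment is increasing and has mean at most zero. By association the $n$th term has nonpositive expectation. A general monotone $e$-process is first replaced by its Snell envelope, which is again monotone. Appendix~\ref{app:ville} contains the full proof.

\medskip
Hindsight is thus biased in the safe direction. A favourable observation lowers the eventual threshold, which makes it more likely that the process had already crossed that threshold before the observation arrived.

\subsection{The FDR theorem}

\begin{theorem}[BH for running maxima]\label{thm:bh}
Let $P$ be blockwise associated. Let $K$ be an increasing $\Nzero$-valued function of $\xi$, and let $R$ be a random finite set that is empty on $\{K=0\}$ and satisfies
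\begin{equation}\label{eq:compliant}
|R|\ge K,\qquad p_i\le\alpha w_iK\quad\text{for all }i\in R.
\end{equation}
Then $\E_P[\FDP_\calN(R)]\le\alpha w(\calN)$. In particular, this bound holds
\begin{enumerate}
\item[(a)] for $R_t$, if $t$ is deterministic and the schedule is monotone;
\item[(b)] for $R_\tau$, if $\tau$ is a finite random time such that $K_\tau$ is increasing in $\xi$;
\item[(c)] for BH applied to the limiting $p$-values $(p_i)$ of a finite family.
\end{enumerate}
\end{theorem}

\begin{proof}
By Equation~\eqref{eq:compliant},
\[
\FDP_\calN(R)\le\sum_{i\in\calN}\alpha w_i\,\frac{\one\{K>0,\ p_i\le\alpha w_iK\}}{\alpha w_iK}.
\]
Take expectations and apply Equation~\eqref{eq:ville-p} with $X=\alpha w_iK$. Since $p_i\le p_{i,t}$, the pair $(K_t,R_t)$ satisfies Equation~\eqref{eq:compliant} at every time, which gives (b). Under a monotone schedule each set $\Gamma_t(k)$ grows with $\xi$, so $K_t$ is increasing, which gives (a). The same reasoning applied to $(p_i)$ gives (c).
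\end{proof}

Parts (a) and (c) establish the FDR-sup criterion of \citet{TGH2026a} without an adjuster. The proof uses neither $\alpha<1$ nor $\sum_iw_i\le1$. The bound cannot be lowered, because BH attains it for independent uniform $p$-values, and the monotone martingales of Appendix~\ref{app:price} reproduce these on the grid of critical values.

A schedule that moves samples from one arm to another is usually not monotone. This does no harm if the experiment is completed.

\begin{corollary}[Arbitrary allocation, run to completion]\label{cor:completion}
Let the family be finite and $P$ blockwise associated. Let $\nu_i\ge1$ be an increasing integer-valued function of $\xi$, for instance a maximal sample size shortened by a futility boundary. Consider any schedule with $n_i(t)\le\nu_i$, and a finite random time $\tau$ at which every $i$ satisfies $i\in R_\tau$ or $n_i(\tau)=\nu_i$. Then $\E_P[\FDP_\calN(R_\tau)]\le\alpha w(\calN)$.
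\end{corollary}

\begin{proof}
Let $K^\dagger$ be the number of BH discoveries for the $p$-values $p_i^\dagger:=(\max_{n\le\nu_i}M_{i,n})^{-1}$. It is increasing in $\xi$, and $K^\dagger\ge K_\tau$. All hypotheses are active at $\tau$. If $p_i^\dagger\le\alpha w_iK^\dagger$, then also $p_{i,\tau}\le\alpha w_iK^\dagger$, because either $i\in R_\tau$ or $p_{i,\tau}=p_i^\dagger$. Hence $|\Gamma_\tau(K^\dagger)|\ge K^\dagger$, so $K_\tau=K^\dagger$. Apply Theorem~\ref{thm:bh}(b).
\end{proof}

\subsection{Simes' inequality and closed testing at all times}

For a set $S$ of hypotheses, define the reciprocal weighted Simes statistics
\begin{equation}\label{eq:W}
W^S:=\sup_{A\subseteq S}\,|A|\min_{i\in A}\frac{w_i}{p_i},
\qquad
W_t^S:=\max_{A\subseteq S\cap I_t}\,|A|\min_{i\in A}\frac{w_i}{p_{i,t}}.
\end{equation}
Here $A$ ranges over nonempty finite sets, and an empty supremum is zero. Under every schedule, $W_t^S$ increases with $t$ and is at most $W^S$.

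\begin{corollary}[Sequential Simes inequality]\label{cor:simes}
If $P$ is blockwise associated and $S\subseteq\calN(P)$, then
\begin{equation}\label{eq:simes}
P(W^S\ge y)\le\frac{w(S)}{y}\qquad\text{for every }y>0.
\end{equation}
Consequently, for a finite family and any schedule, the familywise error guarantees of \citet{Hochberg1988} and \citet{Hommel1988} and the true-discovery bounds of \citet{GMKS2019}, computed from $(p_{i,t})$, hold simultaneously over all $t$ with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
For finite $S$, the event $\{W^S\ge y\}$ says that BH at level $1/y$, applied to $(p_i)_{i\in S}$, makes a discovery. Its FDP is then one, so Theorem~\ref{thm:bh}(c) gives Equation~\eqref{eq:simes}. For infinite $S$, exhaust $S$ by finite sets to get $P(W^S>y')\le w(S)/y'$, and let $y'\uparrow y$.

For the consequence we may assume $\calN\ne\varnothing$. Take $S=\calN$ with weights $1/|\calN|$. With probability at least $1-\alpha$, the test of \citet{Simes1986} does not reject the intersection of the true nulls on the basis of $(p_i)$. Since $p_{i,t}\ge p_i$, it then does not reject at any time. The three procedures are closed testing with Simes local tests or conservative shortcuts of it, so none of them errs on this event.
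\end{proof}

The corollary involves only the processes of true nulls. The evidence against false hypotheses need not be monotone here.

\subsection{Necessity of association}

\begin{theorem}[Association is necessary and sufficient]\label{thm:necessity}
Under $P$, let the blocks $\xi_1,\xi_2,\ldots$ be i.i.d.\ with law $\mu$ on $\mathbb R^d$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is associated;
\item[(ii)] $\E_P[\FDP_\calN(R_t)]\le\alpha w(\calN)$ for all monotone $e$-processes, monotone schedules, weights, levels $\alpha$ and deterministic times $t$;
\item[(iii)] for some $\alpha\in(0,1)$, unweighted BH applied to any two monotone test supermartingales for $P$ in a common filtration, with $n_i(t)=t$, satisfies $P(R_t\neq\varnothing)\le\alpha$ for all $t$.
\end{enumerate}
\end{theorem}

\proofidea
Theorem~\ref{thm:bh} gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). If $\mu$ is not associated, two increasing events are negatively correlated. We start from two independent martingales for which Simes' test is exact. At a step where one of them may already have reached $1/\alpha$ and the other has not, we let them bet on these two events. This raises the rejection probability above $\alpha$. Appendix~\ref{app:necessity} gives the construction.

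\medskip
For Gaussian blocks, the condition is that all correlations are nonnegative. If two coordinates are negatively correlated, each process in the counterexample can be taken to depend on its own coordinate only.

The two parts of Definition~\ref{def:monotone} are needed as well. \citet[Example~2.4]{TGH2026b} violate Simes' inequality with independent uniform observations and bets that are not monotone. The next example concerns the filtration in part (ii).

\begin{example}[Associated $p$-values are not enough]\label{ex:natural}
Let $Y_1,Y_2,Y_3$ be independent Bernoulli variables with means $\alpha/2$, $\alpha/2$ and $\alpha/(2-\alpha)$. For $j=1,2$ put
\[
M_{j,1}=\alpha^{-1}(Y_j\vee Y_3),\qquad M_{j,2}=2\alpha^{-1}Y_j.
\]
Each process is increasing in the data and is a test martingale in the filtration of its own values. The two limiting $p$-values are valid and associated. Yet Simes' test rejects whenever some $Y_l$ equals one, which has probability $3\alpha/2-\alpha^2/2>\alpha$. Part (ii) of Definition~\ref{def:monotone} fails, because step one has already read $Y_j$, on which step two bets.
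\end{example}

Theorem~\ref{thm:bh} is therefore not a consequence of association of the $p$-values. It uses the way in which running maxima are built from the observations.

\section{Stopping rules}\label{sec:stopping}

\subsection{Exactly the futility rules are safe}

Let there be $m\ge2$ hypotheses and a deadline $d$. A \emph{count rule} is given by sets $B_1,\ldots,B_{d-1}\subseteq\{0,\ldots,m\}$ and stops at
\[
\tau:=\min\{1\le t<d:K_t\in B_t\}\wedge d,\qquad\min\varnothing:=\infty.
\]
A count $k$ is \emph{reachable} at time $t$ if there are integers $0\le r_1\le\cdots\le r_t=k\le m$ with $r_s\notin B_s$ for all $s<t$.

\begin{definition}[Futility rule]
A count rule is a \emph{futility rule} if, for every $t<d$ and all counts $j<k<m$ that are reachable at time $t$, $k\in B_t$ implies $j\in B_t$.
\end{definition}

Such a rule stops because there are too few discoveries, or because every hypothesis has been rejected. Every other count rule sometimes stops for success: it stops at some count below $m$ although it would have continued at a smaller one.

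\begin{theorem}[Characterization of safe count rules]\label{thm:futility}
Consider a count rule with stopping time $\tau$.
\begin{enumerate}
\item[(a)] If it is a futility rule, then $\E_P[\FDP_\calN(R_\tau)]\le\alpha w(\calN)$ for every blockwise associated $P$ and every monotone schedule.
\item[(b)] Suppose that it is not a futility rule, and that $\alpha m\max_iw_i<1$, as holds for equal weights. Then there are independent Bernoulli data, monotone $e$-processes and a deterministic schedule with $\calN=\{1\}$ and
\[
\E_P[\FDP_\calN(R_\tau)]\ge\Bigl(1+\frac1m\Bigr)\alpha w(\calN).
\]
\end{enumerate}
\end{theorem}

For $\alpha\le1/m$ and $w_1>m/(m+1)$, the FDR in (b) exceeds $\alpha$ itself.

\proofidea
Under a futility rule, a pointwise larger path of counts ends at a larger count, so Theorem~\ref{thm:bh}(b) applies. For any other rule there is an observation whose favourable outcome ends the experiment with $k<m$ discoveries, while its unfavourable outcome leads to $m$ discoveries. The true null bets on this observation. If the bet is lost, the lower threshold allows the null to be rejected on its earlier maximum. See Appendix~\ref{app:futility}.

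\medskip
Early stopping for success becomes safe if the threshold is not allowed to fall below the one that defines success.

\begin{proposition}[Stopping at a quota]\label{prop:quota}
Let $P$ be blockwise associated and the schedule monotone. Fix a quota $k\ge1$ and a deadline $d$, and put $K:=\max\{j\le k:|\Gamma_d(j)|\ge j\}$. Stop at the first $t\le d$ with $|\Gamma_t(k)|\ge k$ and report $\Gamma_t(k)$. If there is no such time, report $\Gamma_d(K)$. The FDR is at most $\alpha w(\calN)$.
\end{proposition}

\begin{proof}
The variable $K$ is increasing in $\xi$. If the quota is met at some $t\le d$, then $K=k$, because $\Gamma_t(k)\subseteq\Gamma_d(k)$. In both cases the report satisfies the conditions of Theorem~\ref{thm:bh}.
\end{proof}

\subsection{The price of arbitrary stopping}

Let $\psi(a):=a(1+\log(1/a))$ for $a\in(0,1]$, and $\psi(0):=0$. This function is an increasing bijection of $[0,1]$.

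\begin{theorem}[The first discovery is the worst time to stop]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] For every blockwise associated $P$ and every schedule,
\[
\E_P\Bigl[\sup_t\FDP_\calN(R_t)\Bigr]\le\psi(\alpha w(\calN)).
\]
\item[(b)] Let $\alpha\in(0,1)$, let $\pi_0\in(0,1)$ be rational, and let $\varepsilon>0$. There is a finite family with null proportion $\pi_0$, independent Bernoulli data, monotone $e$-processes, a deterministic schedule and a deadline $d$, such that unweighted BH stopped at $\tau=\min\{t:R_t\ne\varnothing\}\wedge d$ has FDR at least $\psi(\alpha\pi_0)-\varepsilon$.
\end{enumerate}
\end{theorem}

\proofidea
The FDP is at all times bounded by $1\wedge\alpha W^\calN$, and Corollary~\ref{cor:simes} bounds the tail of this variable. For (b), the evidence against the false hypotheses grows slowly and by itself never suffices for a discovery. The first discovery then occurs at the largest FDP that the true nulls can support. The details are in Appendix~\ref{app:price}.

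\medskip
Letting $\pi_0\uparrow1$ shows that the worst-case stopped FDR and the worst-case SupFDR both equal $\psi(\alpha)$. At $\alpha=0.05$ this is about $0.20$. The rule that approaches it does not use the identity of the true nulls.

\subsection{A persistent dynamic \texorpdfstring{$e$}{e}-closure}

The Simes statistics can also be used in the closure principle of \citet{XuEtAl2025} and \citet{deHeide2026}. Let $\beta$ solve $\psi(\beta)=\alpha$, and define
\[
E_t^S:=\frac{1\wedge\beta W_t^S}{\alpha},
\qquad
\Rfam_t:=\{R\subseteq I_t:\FDP_S(R)\le\alpha E_t^S\text{ for all }S\subseteq I_t\}.
\]

\begin{corollary}[Persistent Simes closure]\label{cor:closure}
Let $P$ be blockwise associated and the schedule arbitrary. Then $E_t^S=E_t^{S\cap I_t}$, the process $E^S$ is increasing in $t$, and $\E_P[\sup_tE_t^S]\le1$ for $S\subseteq\calN(P)$. The families $\Rfam_t$ increase with $t$, contain the BH set of level $\beta$ at time $t$, and satisfy
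\[
\E_P\Bigl[\sup_t\max_{R\in\Rfam_t}\FDP_\calN(R)\Bigr]\le\alpha.
\]
\end{corollary}

\proofidea
Integrating Equation~\eqref{eq:simes} gives the expectation bound. The remaining statements follow from Equation~\eqref{eq:W}; see Appendix~\ref{app:closure}.

\medskip
In the terminology of \citet{deHeide2026}, $(E_t^S)$ is a time-monotone and projectively consistent collection. For $\alpha=0.05$ the correction is $\alpha/\beta\approx5.74$, however many hypotheses arrive. By Theorem~\ref{thm:price}(b), $\beta$ is the largest level at which BH has SupFDR at most $\alpha$ throughout our class.

\section{Constructions under shared control}\label{sec:shared}

Let the treatment outcomes $X_{i,n}$ and the control outcomes $C_s$ be independent real random variables. Their laws may vary with $i$, $n$ and $s$. Arm $i$ is assigned in advance a sequence of distinct controls $c_i(1),c_i(2),\ldots$, which may overlap in any way with those of other arms. Let $\varphi_\lambda(x,c)\ge0$ be increasing in $x$ and decreasing in $c$, and suppose that
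\[
\E_P\bigl[\varphi_\lambda(X_{i,n},C_{c_i(n)})\bigr]\le1
\qquad\text{for all }\lambda,\ n\text{ and }P\in H_i.
\]
For a probability measure $\rho_i$ that makes the integral finite, put
\begin{equation}\label{eq:mixture}
M_{i,n}:=\int\prod_{l=1}^n\varphi_\lambda(X_{i,l},C_{c_i(l)})\,\rho_i(d\lambda).
\end{equation}

\begin{proposition}[Shared and reused controls]\label{prop:shared}
With the variables $X_{i,n}$ and $-C_s$ as blocks, every distribution in this model is blockwise associated, and each $M_i$ is a monotone $e$-process.
\end{proposition}

\begin{proof}
The blocks are real and independent, so Fact~\ref{fact:assoc} applies. Products and mixtures of nonnegative increasing functions are increasing. Step $n$ reads two blocks that arm $i$ has not read before. Under $H_i$ each product is therefore a $(\G^i_n)$-supermartingale, and so is the mixture.
\end{proof}

For unit-variance Gaussian outcomes, take
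\[
\varphi_\lambda(x,c)=\exp\bigl\{\lambda(x-c)/\sqrt2-\lambda^2/2\bigr\},\qquad\lambda>0.
\]
A point mass $\rho_i$ with concurrent controls gives the model of \citet[Section~5]{deHeide2026}, and a general $\rho_i$ gives a one-sided mixture sequential probability ratio test. For outcomes in $[0,1]$, including binary ones, take $\varphi_\lambda=1+\lambda(x-c)$ with $\lambda\in[0,1]$. This tests that no treatment mean exceeds the mean of its control. For arbitrary outcomes, $\varphi_\lambda=1+\lambda\operatorname{sign}(x-c)$ with $\lambda\in[0,1]$ tests that each treatment outcome is stochastically no larger than its control. These nulls compare each outcome only with its own control, so concurrent controls allow arbitrary common time trends.

In all these cases the results of Sections~\ref{sec:validity} and~\ref{sec:stopping} apply. The same proof covers overlapping patient subgroups and, by Fact~\ref{fact:assoc}, several Gaussian endpoints with nonnegative correlations. Effects in both directions can be handled by running BH at level $\alpha/2$ in each direction. Reversing the order of all blocks preserves association, and the FDP of the combined directional claims is at most the sum of the two FDPs.

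\section{Discussion}\label{sec:discussion}

For monotone $e$-processes of blockwise associated data, running maxima need no correction for dependence. Simes-based closed testing may be monitored and stopped freely. BH keeps its usual bound at planned analyses and under futility stopping when the schedule is monotone, and under any allocation that is run to completion. The remaining cost comes from stopping for success, and its worst case is known exactly.

\subsection{Limitations}

The blocks read by each hypothesis are fixed in advance. The schedule may decide when and how far this sequence is read, but not which controls are paired with which outcomes. Response-adaptive designs with concurrent controls are therefore not covered in general. Monotonicity is required in the whole past. It holds for the mixtures in Equation~\eqref{eq:mixture}, but typically fails for plug-in bets, two-sided mixtures and studentized statistics. Theorem~\ref{thm:futility} characterizes count rules only. For other stopping rules we have the sufficient condition of Theorem~\ref{thm:bh}(b) and the bound of Theorem~\ref{thm:price}(a).

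\subsection{Future work}

The lower bound in Theorem~\ref{thm:price} uses groups of identical nulls and very weak signals. The exact cost of arbitrary stopping in the Gaussian shared-control model may be smaller, and we have not determined it. It would also be useful to quantify the inflation caused by small departures from monotonicity, which could bring plug-in bets and estimated variances within reach.

\appendix

\section{Complete proofs of the main results}

\begin{remark}[False hypotheses in the counterexamples]\label{rem:false}
In Appendices~\ref{app:futility} and~\ref{app:price} we prescribe the evidence against a false hypothesis as an increasing function of the data that is bounded by some $L>1$. This is compatible with Definition~\ref{def:monotone}. Multiply $M_{i,n}$, $n\ge1$, by a private Bernoulli block $Y_i'$ that is read at step one. Let $H_i$ state that $\E[Y_i']\le1/L$, and let $Y_i'=1$ almost surely under the true distribution. Since $\G^i_0$ is trivial, a stopping time $\sigma$ is either identically zero or at least one. Hence $\E[M_{i,\sigma}]\le1$ under $H_i$.
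\end{remark}

\subsection{Proof of Theorem~\ref{thm:ville}: Ville's inequality in hindsight}\label{app:ville}

\begin{proof}
We drop the index $i$, fix a horizon $N$, and put $\Delta_n:=D_n\setminus D_{n-1}$. For a nonnegative function $f$ of the blocks in $D_n$, let $Q_nf$ be the function of the blocks in $D_{n-1}$ obtained by integrating out those in $\Delta_n$ under $P$. By independence, $Q_nf$ is a version of $\E_P[f\mid\G_{n-1}]$. If $f$ is increasing, so is $Q_nf$. Define the Snell envelope by
\[
S_N:=M_N,\qquad S_{n-1}:=\max\{M_{n-1},Q_nS_n\}\quad(n=N,\ldots,1).
\]
Each $S_n$ is an increasing $[0,\infty]$-valued function of the blocks in $D_n$, with $S_n\ge M_n$ and $Q_nS_n\le S_{n-1}$. It is integrable, because $\E_P[S_n]\le\sum_{l=n}^N\E_P[M_l]$. Stopped at $\sigma_0:=\min\{n:S_n=M_n\}\le N$, the process $S$ is a martingale. Thus $S_0=\E_P[M_{\sigma_0}]\le1$ by Definition~\ref{def:monotone}(ii).

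Let $\sigma:=\min\{n\le N:S_n\ge T\}\wedge N$ and $J_n:=\one\{\max_{l<n}S_l<T\}$. For $1\le n\le N$ we have $J_n=\one\{\sigma\ge n\}$, so almost surely
\begin{equation}\label{eq:telescope}
S_\sigma=S_0+\sum_{n=1}^NJ_n(S_n-S_{n-1}).
\end{equation}

Fix $n$, and let $\mathcal K_n:=\sigma(\xi_u:u\notin\Delta_n)$. Given $\mathcal K_n$, the variables $S_0,\ldots,S_{n-1}$ are constants. The vector $(\xi_u)_{u\in\Delta_n}$ retains its law, which is associated by Fact~\ref{fact:assoc}. As functions of this vector, $S_n$ is increasing, and $J_n$ is decreasing because $T$ is. Apply association to $-J_n$ and $S_n\wedge c$, and let $c\uparrow\infty$. This gives
\[
\E_P[J_nS_n\mid\mathcal K_n]
\le\E_P[J_n\mid\mathcal K_n]\,Q_nS_n
\le\E_P[J_n\mid\mathcal K_n]\,S_{n-1}
=\E_P[J_nS_{n-1}\mid\mathcal K_n].
\]
Every summand in Equation~\eqref{eq:telescope} therefore has nonpositive expectation, and $\E_P[S_\sigma]\le1$.

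On the event $\{\max_{n\le N}M_n\ge T\}$, the threshold $T$ is finite and $S_\sigma\ge T$. Hence $\E_P[T\one\{\max_{n\le N}M_n\ge T\}]\le1$, and monotone convergence yields
\begin{equation}\label{eq:attained}
\E_P\bigl[T\,\one\{M_n\ge T\text{ for some }n\}\bigr]\le1.
\end{equation}
If $T<\infty$ and $\sup_nM_n\ge T$, then for every $c\in(0,1)$ some $M_n$ exceeds $cT$. Applying Equation~\eqref{eq:attained} to $cT$ and letting $c\uparrow1$ proves Equation~\eqref{eq:ville}. Equation~\eqref{eq:ville-p} is the same statement with $T=1/X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessity}: Association is necessary and sufficient}\label{app:necessity}

\begin{proof}
It remains to show that (iii) fails at every $\alpha\in(0,1)$ if $\mu$ is not associated. By Fact~\ref{fact:assoc} there are increasing sets $G_1,G_2$ with
\[
\gamma:=\mu(G_1\cap G_2)-\mu(G_1)\mu(G_2)<0.
\]
In particular $q_j:=\mu(G_j)\in(0,1)$. Put $g_j:=\one_{G_j}-q_j$ and $\epsilon:=1-\alpha$.

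We first construct increasing variables that are nearly uniform. From $L$ blocks $\xi_{u_1},\ldots,\xi_{u_L}$ form $Z:=\sum_{l\le L}2^{-l}\one_{G_j}(\xi_{u_l})$ and $U:=F(Z)$, where $F(z):=P(Z<z)$. Then $U<1$, and $U$ is increasing in these blocks. The atoms of $Z$ have mass at most $\delta_L:=\max\{q_1,1-q_1,q_2,1-q_2\}^L$, so
\begin{equation}\label{eq:nearly-uniform}
v-\delta_L\le P(U\ge1-v)\le v\qquad(0\le v\le1).
\end{equation}
Using disjoint sets of blocks, construct $U_1,U_2$ from $G_1$ and $U_3,U_4$ from $G_2$. Let $\eta$ be one further block. The common filtration reveals the blocks of $U_1$ at step one, $\eta$ at step two, those of $U_2$ and $U_3$ at step three, and those of $U_4$ at step four. Define
\begin{align*}
M_{1,1}&=\alpha^{-1}\one\{U_1\ge1-\alpha\},& M_{2,1}&=1,\\
M_{1,2}&=M_{1,1}(1+\epsilon g_1(\eta)),& M_{2,2}&=1+\epsilon g_2(\eta),\\
M_{1,3}&=2\alpha^{-1}\one\{U_2\ge1-\alpha M_{1,2}/2\},& M_{2,3}&=\alpha^{-1}\one\{U_3\ge1-\alpha M_{2,2}\},\\
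M_{1,4}&=M_{1,3},& M_{2,4}&=2M_{2,3}\one\{U_4\ge1/2\},
\end{align*}
and keep both processes constant afterwards. All these variables are nonnegative and increasing in the data. We have $M_{1,2}<2/\alpha$ and $M_{2,2}<2-\alpha<1/\alpha$. By Equation~\eqref{eq:nearly-uniform} and $\E_P[g_j(\eta)]=0$, both processes are test supermartingales.

BH makes a discovery by time four exactly when one running maximum has reached $2/\alpha$ or both have reached $1/\alpha$. Given $\eta$, the probability of this event is a polynomial in four probabilities of the form~\eqref{eq:nearly-uniform}. As $L\to\infty$, $P(R_4\neq\varnothing)$ therefore converges to its value for exactly uniform $U_1,\ldots,U_4$, which we now compute.

On $\{U_1<1-\alpha\}$, a discovery requires $M_{2,4}=2/\alpha$, which has probability $\alpha/2$. On $\{U_1\ge1-\alpha\}$, the first process has reached $1/\alpha$, and a discovery occurs exactly when $M_{1,3}=2/\alpha$ or $M_{2,3}=1/\alpha$. Given $\eta$, these two events are independent with probabilities $(1+\epsilon g_1(\eta))/2$ and $\alpha(1+\epsilon g_2(\eta))$. Their union has probability $1/2+\alpha-\alpha(1+\epsilon^2\gamma)/2$. Thus
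\[
\lim_{L\to\infty}P(R_4\ne\varnothing)
=(1-\alpha)\frac\alpha2+\alpha\Bigl(\frac{1+\alpha}2-\frac{\alpha\epsilon^2\gamma}2\Bigr)
=\alpha-\frac{\alpha^2\epsilon^2\gamma}{2}>\alpha,
\]
and (iii) fails for large $L$.

Process $j$ uses each block only through $\one_{G_j}$. For two negatively correlated Gaussian coordinates, one may let $G_j$ be the event that coordinate $j$ exceeds its mean.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:futility}: Characterization of safe count rules}\label{app:futility}

\begin{proof}
(a) Let $r\le r'$ be two increasing paths of counts on $\{1,\ldots,d\}$, and let $\tau$ and $\tau'$ be their stopping times. If $\tau\le\tau'$, then $r_\tau\le r'_\tau\le r'_{\tau'}$. Otherwise put $t:=\tau'<\tau$. Both $r_t$ and $r'_t$ are reachable at time $t$, and $r'_t\in B_t$ while $r_t\notin B_t$. Hence $r_t<r'_t$, and the futility property forces $r'_t=m$. Again $r_\tau\le r'_{\tau'}$. So the final count is an increasing function of the path. Under a monotone schedule the path $(K_t)$ is increasing in $\xi$, and Theorem~\ref{thm:bh}(b) applies.

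(b) There are a time $t<d$ and counts $j<k<m$, both reachable at $t$, with $j\notin B_t$ and $k\in B_t$. Take paths that witness the reachability of $j$ and $k$, and let $r$ and $r'$ be their pointwise minimum and maximum. Then $r\le r'$ are increasing, $r_t=j$, $r'_t=k$, and neither path meets $B_s$ for $s<t$. Let $t'\le t$ be the first time at which $r'$ equals $k$.

Put $a:=\alpha w_1m<1$ and $q:=k/m$. Let $Y_1,Y_2$ be independent Bernoulli blocks with means $a$ and $q$. The true null $H_1$ has the monotone test martingale
\[
M_{1,1}=\frac{Y_1}a,\qquad M_{1,n}=\frac{Y_1Y_2}{aq}\quad(n\ge2),
\]
with $n_1(s)=0$ for $s<t'$ and $n_1(s)=2$ for $s\ge t'$. On $\{Y_1=1\}$ and from time $t'$ onwards, its $p$-value is $\alpha w_1k$ if $Y_2=1$ and $\alpha w_1m$ if $Y_2=0$.

For the false hypotheses $2,\ldots,m$, define $c_s:=m-1$ for $s>t$, and for $1\le s\le t$ define
\[
c_s:=\begin{cases}
r_s,&Y_2=0,\\
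r'_s,&Y_2=1,\ s<t',\\
k-1,&Y_2=1,\ s\ge t'.
\end{cases}
\]
Since $r_s\le\min\{r'_s,k-1\}$, the number $c_s$ is increasing in $Y_2$. It is also increasing in $s$. Let $n_i(s)=s$ and $M_{i,s}:=L\,\one\{i-1\le c_s\}$ for $s\ge1$, where $L:=1/(\alpha\min_lw_l)$; see Remark~\ref{rem:false}. At time $s$, exactly $c_s$ false hypotheses lie in every $\Gamma_s(l)$ with $l\ge1$. The others have $p$-value one and lie in no $\Gamma_s(l)$ with $l\le m$, because $\alpha m\max_iw_i<1$.

On $\{Y_1=Y_2=1\}$ we get $K_s=r'_s$ for all $s\le t$. The rule stops at $t$ with $k$ discoveries, one of which is $H_1$. On $\{Y_1=1,Y_2=0\}$, hypothesis $H_1$ can only be rejected together with all others, which is impossible at times $s\le t$ because $c_s+1\le j+1<m$. Hence $K_s=r_s$ for $s\le t$, and the rule continues beyond $t$. From time $t+1$ onwards all $m$ hypotheses are rejected. Therefore
\[
\E_P[\FDP_\calN(R_\tau)]\ge\frac{aq}k+\frac{a(1-q)}m
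=\alpha w_1\Bigl(2-\frac km\Bigr)\ge\alpha w_1\Bigl(1+\frac1m\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}: The first discovery is the worst time to stop}\label{app:price}

\begin{proof}
(a) We follow \citet{Su2018} and \citet{FXR2024}. Let $S$ be any set of hypotheses, and suppose that $A:=R_t\cap S$ is nonempty. Each $i\in A$ satisfies $w_i/p_{i,t}\ge1/(\alpha|R_t|)$, so $W_t^S\ge|A|/(\alpha|R_t|)$. Hence
\begin{equation}\label{eq:link}
\FDP_S(R_t)\le1\wedge\alpha W_t^S\le1\wedge\alpha W^S,
\end{equation}
which also holds if $A$ is empty. For $S\subseteq\calN$, Corollary~\ref{cor:simes} gives
\begin{equation}\label{eq:integrate}
\E_P[1\wedge\alpha W^S]\le\int_0^1\min\Bigl\{1,\frac{\alpha w(S)}y\Bigr\}\,dy=\psi(\alpha w(S)).
\end{equation}
Take $S=\calN$.

(b) Put $a:=\alpha\pi_0$. Choose integers $d,n,b$ such that $m:=nb/\pi_0$ is an integer, and let $m_1:=m-nb$.

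\emph{True nulls.} There are $n$ independent groups, each consisting of $b$ hypotheses with the same process. Put $x_0:=1$ and $x_l:=\alpha(m+1-l)/m$ for $1\le l\le m$. For group $g$, let $Y_{g,1},\ldots,Y_{g,m}$ be independent Bernoulli blocks with means $x_l/x_{l-1}$. As in \citet{Shafer2011}, use the all-or-nothing test martingale $Y_{g,1}\cdots Y_{g,l}/x_l$, which is monotone. All $m$ steps are taken by time one. The $p$-value of a group is at most $\alpha k/m$ with probability exactly $\alpha k/m$, for $1\le k\le m$. Let $V(k)$ be the number of null $p$-values that are at most $\alpha k/m$. Jointly in $k\le m$, we may then represent
\[
V(k)=nb\,F_n(\alpha k/m),
\]
where $F_n$ is the empirical distribution function of $n$ independent uniform variables.

\emph{False hypotheses.} For $1\le s\le d$, put $\theta_s:=1-(s-1)/d$. At time $s$, the $j$th false hypothesis has the deterministic $p$-value
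\[
1\wedge\frac{\alpha j}{(1-\theta_s)m},
\]
read as one when $s=1$. This is decreasing in $s$, so Remark~\ref{rem:false} applies to its reciprocal. For $k\le m$, the number of these $p$-values that are at most $\alpha k/m$ is $A_s(k):=\lfloor(1-\theta_s)k\rfloor\wedge m_1$.

\emph{The FDP at the first discovery.} If $K_s=k\ge1$, then $k=V(k)+A_s(k)$, so $\FDP_\calN(R_s)\ge\theta_s$. Let $\mathcal E_s$ be the event that $V(k)\ge\theta_sk$ for some $1\le k\le m_1$. For such a $k$, integrality gives $V(k)\ge k-\lfloor(1-\theta_s)k\rfloor=k-A_s(k)$, so $K_s\ge1$. On $\mathcal E_s$ we therefore have $\tau\le s$ and $\FDP_\calN(R_\tau)\ge\theta_\tau\ge\theta_s$. The events $\mathcal E_s$ increase with $s$, and $\theta_s=(d-s+1)/d$. It follows that
\begin{equation}\label{eq:lower}
\E_P[\FDP_\calN(R_\tau)]\ge\frac1d\sum_{s=1}^dP(\mathcal E_s).
\end{equation}

\emph{Passage to the limit.} With $x=\alpha k/m$ and $c:=\theta_s/a$, the inequality $V(k)\ge\theta_sk$ reads $F_n(x)\ge cx$. As $b\to\infty$, the points $\alpha k/m$ with $k\le m_1$ become dense in $(0,\bar x)$, where $\bar x:=\alpha(1-\pi_0)$. A strict inequality $F_n(x)>cx$ persists slightly to the right of $x$, so Fatou's lemma gives
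\[
\liminf_{b\to\infty}P(\mathcal E_s)\ge P\bigl(F_n(x)>cx\text{ for some }x\in(0,\bar x)\bigr).
\]
By the theorem of \citet{Daniels1945}, $P(F_n(x)>cx\text{ for some }x\in(0,1])=1/c$ for all $n$ and all $c\ge1$. For $c>1$, the probability that $F_n(x)>cx$ for some $x\ge\bar x$ tends to zero as $n\to\infty$, by the Glivenko--Cantelli theorem. The right-hand side of the last display thus tends to $1/c$ for $c>1$. Since it is decreasing in $c$, it tends to one for $c\le1$. Equation~\eqref{eq:lower} now yields
\[
\liminf_{n\to\infty}\,\liminf_{b\to\infty}\,\E_P[\FDP_\calN(R_\tau)]
\ge\frac1d\sum_{j=1}^d\min\Bigl\{1,\frac a{j/d}\Bigr\}.
\]
This Riemann sum converges to $\psi(a)$ as $d\to\infty$. Choosing $d$, then $n$, then $b$ large enough proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:closure}: Persistent Simes closure}\label{app:closure}

\begin{proof}
The identity $E_t^S=E_t^{S\cap I_t}$ and monotonicity in $t$ follow from Equation~\eqref{eq:W}. For $S\subseteq\calN$, Equation~\eqref{eq:integrate} at level $\beta$ gives
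\[
\E_P\Bigl[\sup_tE_t^S\Bigr]\le\frac{\psi(\beta w(S))}\alpha\le1.
\]
Equation~\eqref{eq:link} at level $\beta$ shows that the BH set of that level belongs to $\Rfam_t$. If $R\in\Rfam_t$, $u\ge t$ and $S$ is any set of hypotheses, then
\[
\FDP_S(R)=\FDP_{S\cap I_t}(R)\le\alpha E_t^{S\cap I_t}=\alpha E_t^S\le\alpha E_u^S.
\]
Taking $S\subseteq I_u$ shows that $R\in\Rfam_u$. Taking $S=\calN$ bounds the supremum of the FDP over all $t$ and all $R\in\Rfam_t$ by $\alpha\sup_tE_t^\calN$, whose expectation is at most $\alpha$.
\end{proof}

\end{document}
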